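\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\zopt}{z^{\mathrm{OPT}}}
\newcommand{\zapp}{z^{\mathrm{approx}}}
\newcommand{\vopt}{v^{\mathrm{OPT}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Nb}{\mathcal{N}}

\begin{document}
\title{Training a One-Node ReLU Neural Network with an\\ Approximation Ratio Sublinear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey, Wang and Xie showed that the squared training error of a single ReLU node on $n$ arbitrary samples in $\mathbb{R}^p$ can be approximated within a factor $n/k$ by solving $O(n^k)$ convex programs. We remove the number of samples from the ratio, and we remove $k$ from the exponent of $n$. Let $r\le\min\{n,p+1\}$ be the rank of the data, including the intercept. First, we give a deterministic algorithm with ratio $r/k+O(k^{18})$ whose running time is $k^{O(k)}$ times a fixed polynomial. As a consequence, the ratio $O(r\log\log r/\log r)$ is attained in deterministic polynomial time, however many samples there are. Second, we show that random sampling gives the ratio $1+r/k$ in time $2^{O(k)}$ times a fixed polynomial, and hence $1+O(r/\log n)$ in polynomial time. Both guarantees also hold for minimizing the number of violated inequalities of a linear system in $r$ variables.
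\end{abstract}

\section{Introduction}
A single node with the ReLU activation function is the smallest neural network, and fitting it to data is already NP-hard \cite{DWX,MR}. Given samples $(X_i,Y_i)\in\mathbb{Q}^p\times\mathbb{Q}$ for $i\in[n]$, the problem is
\begin{align*}
\zopt:=\min_{(\beta,\beta_0)\in\mathbb{R}^p\times\mathbb{R}}\ \sum_{i=1}^n\big(\max\{0,X_i^{\top}\beta+\beta_0\}-Y_i\big)^2. \tag{One-Node-ReLU}\label{eq:relu}
\end{align*}
We write $L$ for the encoding length of the data, and $r$ for the rank of the matrix with rows $(X_i^{\top},1)$. Thus $1\le r\le\min\{n,p+1\}$.

Dey, Wang and Xie \cite[Theorem 2]{DWX} find a solution of value at most $\frac nk\zopt$ by solving $O(n^k)$ convex programs. To our knowledge, this has remained the best published multiplicative guarantee for arbitrary data. In polynomial time it gives a ratio linear in $n$, even if $p=1$. The polynomial-time ratios obtained here are sublinear in $\min\{n,p\}$.

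Throughout, training means solving the optimization problem \ref{eq:relu}. We assume nothing about the distribution of the samples, the signs of the labels, or the norm of $\beta$. Running times count bit operations, and $\poly(\cdot)$ denotes a polynomial whose degree is an absolute constant.

Section~\ref{sec:main} states the results and compares them with earlier work. Section~\ref{sec:concl} lists open questions, and Section~\ref{sec:proofs} contains the proofs.

\section{Main Theoretical Results}\label{sec:main}
One may first ask whether a better analysis of the algorithm of \cite{DWX} could remove $n$ from its ratio. It cannot.

\begin{proposition}\label{prop:tight}
For all $m\ge k\ge1$ there is an instance with $p=1$ and $n=2m+k$ on which $\zopt\le4k$, while Algorithm~1 of \cite{DWX} with parameter $k$ returns a solution of value at least $m/16$.
\end{proposition}

See Section~\ref{sec:tight} for a proof. We therefore take a different route, first deterministically and then with randomization.

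\subsection{Training \ref{eq:relu} Deterministically}
We work with an auxiliary problem. Let $d=r+1$ and $a_1,\dots,a_N\in\mathbb{Z}^d$. For the system of inequalities $a_i^{\top}(\theta,1)\ge0$, $i\in[N]$, define
\begin{align*}
\vopt:=\min_{\theta\in\mathbb{R}^r}V(\theta),\qquad V(\theta):=\big|\{i\in[N]:a_i^{\top}(\theta,1)<0\}\big|. \tag{Min-Violation}\label{eq:viol}
\end{align*}
The loss of one sample can be measured by counting how many of its sublevel sets exclude the current point. This produces many inequalities but no new variables.

\begin{proposition}\label{prop:reduce}
Let $\rho\ge1$ and $0<\varepsilon\le1$. A $(1+\varepsilon)\rho$-approximate solution of \ref{eq:relu} can be computed in time $\poly(L,\rho,1/\varepsilon)$ with calls to a $\rho$-approximation algorithm for \ref{eq:viol} in $r$ variables. If each call succeeds with probability at least $2/3$, then so does the whole computation.
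\end{proposition}

The proof is in Section~\ref{sec:reduce}. We now turn to \ref{eq:viol}, and use the following standard facts on linear programming \cite[Chapters 10, 13 and 14]{Sch}. One can compute an integer $B\ge\max\{1,\max_i\|a_i\|_2\}$ of polynomial encoding length such that:
\begin{enumerate}
\item Every feasible subsystem has a solution $\theta$ with $\|(\theta,1)\|_2\le B$.
\item Given a subsystem, one can find in polynomial time either a solution or a \emph{Farkas vector}. The latter is a vector $\lambda\in\{0,1,\dots,B\}^N$, supported on the subsystem, with $\sum_i\lambda_ia_i=-\gamma e_d$ for an integer $\gamma\ge1$. Here $e_d$ is the last unit vector.
\end{enumerate}

A Farkas vector shows that every point violates some inequality in its support, but does not indicate which one. We will extract more information from a certificate in which no single inequality dominates any direction. Fix integers $k\ge2$ and $1\le t\le N$. For $w\in\mathbb{Q}^N_{\ge0}$, define
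\[
Q(w):=I_d+\sum_{i=1}^Nw_i^2a_ia_i^{\top},\qquad \ell_i(w):=w_i^2\,a_i^{\top}Q(w)^{-1}a_i .
\]
The numbers $\ell_i(w)$ are regularized leverage scores, and they satisfy
\begin{equation}\label{eq:trace}
\sum_i\ell_i(w)=\operatorname{tr}\big(I_d-Q(w)^{-1}\big)\le d .
\end{equation}

\begin{definition}
A \emph{balanced certificate} on $U\subseteq[N]$ is a vector $w\in\mathbb{Q}^N_{\ge0}$, supported on $U$, such that $\sum_iw_ia_i=-\Gamma e_d$ for some $\Gamma\ge8ktB$, and $\ell_i(w)\le1/t$ for all $i$.
\end{definition}

\begin{proposition}\label{prop:balance}
Given $U\subseteq[N]$, one can find either a point violating at most $4td$ inequalities of $U$ or a balanced certificate on $U$. This takes deterministic time polynomial in $k$ and the encoding length of the system.
\end{proposition}

The key observation is that a balanced certificate forces many of the inequalities violated by a good solution to form a cluster. All possible clusters can be caught by a family of small sets, and the number of these sets depends only on $k$.

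\begin{proposition}\label{prop:cover}
Given a balanced certificate on $U$, one can compute in deterministic polynomial time a family $\mathcal{D}$ of at most $2^{102}k^{28}$ subsets of $U$, each of size at most $td/k+2^{66}k^{18}t$, with the following property. If $\|(\theta^*,1)\|_2\le B$ and $\theta^*$ violates at most $kt$ inequalities of $U$, then some $D\in\mathcal{D}$ contains at least $t/16$ of these violated inequalities.
\end{proposition}

These two propositions are proved in Sections~\ref{sec:balance} and~\ref{sec:cover}. Algorithm~\ref{alg:main} branches on which member of $\mathcal{D}$ to discard. After at most $16k$ correct choices, no violated inequality is left.

\begin{algorithm}[h]
\caption{Branching on Balanced Certificates}\label{alg:main}
\begin{algorithmic}[1]
\State \emph{Input}: A system of $N_0$ inequalities in $r$ variables, and an integer $k\ge2$.
\State \emph{Output}: A point violating at most $(40r/k+2^{70}k^{18})\,\vopt$ of them.
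\State If the system is feasible, return a solution.
\State Replace every inequality by $k$ copies, and set $N\gets kN_0$.
\For{$t=1,\dots,N_0$}
\State \Call{Search}{$[N],0,t$}
\EndFor
\State \Return the recorded point with the fewest violations.
\Function{Search}{$U,j,t$}
\State Apply Proposition~\ref{prop:balance} to $U$.
\If{it returns a point}
\State Record the point.
\ElsIf{$j<16k$}
\State Compute $\mathcal{D}$ by Proposition~\ref{prop:cover}.
\For{$D\in\mathcal{D}$}
\State \Call{Search}{$U\setminus D,j+1,t$}
\EndFor
\EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

Combining Algorithm~\ref{alg:main} with Proposition~\ref{prop:reduce} gives our main result.

\begin{theorem}[Approximation Ratio]\label{thm:main}
There is an absolute constant $C$ and a deterministic algorithm that, given any instance of \ref{eq:relu} and any integer $k\ge2$, runs in time $k^{O(k)}\poly(L)$ and returns a solution whose value $\zapp$ satisfies
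\[
\zopt\le\zapp\le\Big(\frac rk+Ck^{18}\Big)\zopt .
\]
The same ratio and running time hold for \ref{eq:viol} in $r$ variables, with $L$ the encoding length of the system.
\end{theorem}

Since $k$ does not appear in the exponent of $L$, it may grow with the input.

\begin{corollary}[Polynomial Time]\label{cor:poly}
For $r\ge16$, both problems can be approximated within a factor $O(r\log\log r/\log r)$ in deterministic polynomial time.
\end{corollary}

Both statements are proved in Section~\ref{sec:proofmain}.

\paragraph{Comparison with related results on ReLU training:}
For each fixed $k$, Theorem~\ref{thm:main} replaces the ratio $n/k$ of \cite{DWX} by $r/k+O(1)$, and replaces $O(n^k)$ convex programs by a polynomial running time whose degree does not depend on $k$. Corollary~\ref{cor:poly} gives a ratio $o(n)$ even when $p\ge n$. On the negative side, approximation within $(np)^{1/\poly\log\log(np)}$ is NP-hard \cite{MR,GKMR}, and exact training is W[1]-hard in $p$ \cite{FHN}. Constant ratios, up to a small additive error, are known under distributional assumptions such as log-concavity \cite{DGKKS}.

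Myrisiotis \cite{Myr} uses leverage scores to list the positively labelled samples that a good solution might predict as zero, and obtains an exact algorithm that is exponential in $p$ or in the number of such predictions. Clarkson, Wang and Woodruff \cite{CWW} had earlier used leverage scores to locate large residuals in Tukey regression. These works single out rows of \emph{large} leverage. Proposition~\ref{prop:cover} deals with the complementary case, in which all scores are small.

\paragraph{Comparison with related results on linear systems:}
The classical ratio for \ref{eq:viol} is $r+1$, from Helly's theorem; see \cite{AK}. For linear \emph{equations}, Berman and Karpinski \cite{BK} obtained the randomized ratio $r/(c\log r)$ for every constant $c$, and Alon, Panigrahy and Yekhanin \cite{APY} gave deterministic algorithms for the nearest codeword problem. Those methods use the fact that a basis of correct equations determines all the other correct ones, which fails for inequalities. We know of no earlier deterministic polynomial-time ratio $o(r)$ for inequalities.

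Several of our tools have precedents. Rescaling vectors so that none dominates a direction is the idea of radial isotropic position, which Cherapanamjeri \cite{Che} applied to centerpoints. The determinant potential in Proposition~\ref{prop:balance} is in the style of \cite{Vai,CMP}, and the counting of common neighbours in Proposition~\ref{prop:cover} resembles dependent random choice \cite{FS}.

\subsection{Training \ref{eq:relu} With Random Sampling}
If random bits are allowed, a much simpler algorithm can follow Proposition~\ref{prop:reduce}: sample a subsystem, compute its solution of least norm, and repeat.

\begin{theorem}[Randomized Approximation Ratio]\label{thm:rand}
There is a randomized algorithm that, given any instance of \ref{eq:relu} and any integer $k\ge1$, runs in time $2^{O(k)}\poly(L)$ and with probability at least $2/3$ returns a solution of value at most $(1+r/k)\zopt$. The same holds for \ref{eq:viol} in $r$ variables.
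\end{theorem}

See Section~\ref{sec:rand} for a proof. Taking $k=\lceil c\log n\rceil$ gives the ratio $1+r/(c\log n)$ in polynomial time, for every constant $c>0$.

\paragraph{Comparison with related results from literature:}
The plan of sampling until all violated constraints are avoided is that of Berman and Karpinski \cite{BK}. In place of their linear algebra we use the sampling lemma of Clarkson \cite{Cla} and G\"artner and Welzl \cite{GW}. Theorem~\ref{thm:rand} combines these known ideas with Proposition~\ref{prop:reduce}.

\section{Conclusions}\label{sec:concl}
On arbitrary data, \ref{eq:relu} has a deterministic polynomial-time approximation ratio that is independent of the number of samples and sublinear in the dimension. We have not optimized the constants or the exponent $18$, and Algorithm~\ref{alg:main} is not meant to be practical.

Two questions remain. Can the running time in Theorem~\ref{thm:main} be lowered to $2^{O(k)}\poly(L)$? This would remove the factor $\log\log r$ from Corollary~\ref{cor:poly}. And can the additive term $Ck^{18}$ be replaced by a constant, as it can with randomization?

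\section{Proofs of Results Presented in Section~\ref{sec:main}}\label{sec:proofs}
Besides linear programming, we use the following result of Kozlov, Tarasov and Khachiyan \cite{KTK}. A feasible rational convex quadratic program that is bounded below has a rational optimal solution, which can be computed in polynomial time.

\subsection{Proof of Proposition~\ref{prop:tight}}\label{sec:tight}
The algorithm of \cite{DWX} sorts the positively labelled samples by increasing label. In every possible way, it declares \emph{inactive} a prefix of this order, possibly empty, together with at most $k-1$ further positive samples. For each choice it minimizes a convex surrogate. The surrogate charges an inactive sample at least $Y_i^2$, charges any other positive sample $(X_i^{\top}\beta+\beta_0-Y_i)^2$, and charges the remaining samples their true loss. The minimizer with the least surrogate value is returned.

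\begin{proof}
Take $m$ copies of $(X,Y)=(0,1)$, $m$ copies of $(1,0)$, and $k$ copies of $(2m+1,2)$. Write $f(x)=\beta x+\beta_0$. The choice $f(x)=1-x$ shows that $\zopt\le4k$.

If all $k$ samples with label $2$ are inactive, then the prefix contains one of them. So every positive sample is inactive, and the surrogate is at least $m+4k$. If no sample is inactive, then $f\equiv1/2$ has the smaller surrogate value $m/2+9k/4\le3m$. Hence the returned $f$ comes from a choice in which some sample with label $2$ is not inactive, and $(f(2m+1)-2)^2\le3m$.

Suppose its true loss were less than $m/16$. Then $f(0)>3/4$ and $f(1)<1/4$, so $f(2m+1)<1/4-m$. This gives $(f(2m+1)-2)^2>(m+7/4)^2>3m$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduce}}\label{sec:reduce}
\begin{proof}
Keep $r$ linearly independent columns of the matrix with rows $(X_i^{\top},1)$, and call the new rows $\bar X_i^{\top}$. The column space is unchanged, so the problem is to minimize
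\[
F(\theta):=\sum_{i=1}^n\Delta_i(\theta)^2,\qquad \Delta_i(\theta):=\big|\max\{0,\bar X_i^{\top}\theta\}-Y_i\big|,\qquad\theta\in\mathbb{R}^r .
\]
For a sample $i$ and a level $\delta\ge0$, define a pair of inequalities:
\begin{itemize}
\item $\bar X_i^{\top}\theta\le Y_i+\delta$ if $Y_i+\delta\ge0$, and the false inequality $0\ge1$ otherwise;
\item $\bar X_i^{\top}\theta\ge Y_i-\delta$ if $Y_i-\delta>0$, and the true inequality $1\ge0$ otherwise.
\end{itemize}
The first holds if and only if $\max\{0,\bar X_i^{\top}\theta\}\le Y_i+\delta$. The second holds if and only if $\max\{0,\bar X_i^{\top}\theta\}\ge Y_i-\delta$. So exactly one of them is violated if $\Delta_i(\theta)>\delta$, and none is violated otherwise.

With $\delta=0$, one linear program finds a solution of value zero if there is one. Assume from now on that $\zopt>0$. Each closed polyhedron obtained by fixing the signs of all $\bar X_i^{\top}\theta$ turns the minimization of $F$ into a convex quadratic program of size $\poly(L)$. Hence $\zopt$ is attained, and $2^{-\poly(L)}\le\zopt\le2^{\poly(L)}$.

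Let $M=\lceil3n/\varepsilon\rceil$ and $J=2\lceil\rho\rceil M$. We can list polynomially many powers of two $\eta$, one of which satisfies
\begin{equation}\label{eq:eta}
M\le\sqrt{\zopt}/\eta<2M .
\end{equation}
For each listed $\eta$, form the system containing $2j-1$ copies of the pair for sample $i$ and level $j\eta$, for all $i\in[n]$ and $j\in[J]$. Clear denominators and call the $\rho$-approximation algorithm. Among the points obtained, return one with the least value of $F$.

It suffices to analyse the one call for which \eqref{eq:eta} holds. Let $m_i(\theta)=|\{j\in[J]:j\eta<\Delta_i(\theta)\}|$. The first $m$ odd numbers sum to $m^2$, so $V(\theta)=\sum_im_i(\theta)^2$. Since $\eta\,m_i(\theta)\le\Delta_i(\theta)$, we have $\vopt\le\zopt/\eta^2$. The point $\hat\theta$ returned by this call therefore satisfies
\[
V(\hat\theta)\le\rho\,\zopt/\eta^2<4\rho M^2\le J^2 .
\]
Thus $m_i(\hat\theta)<J$ for every $i$, which implies $\Delta_i(\hat\theta)\le\eta(m_i(\hat\theta)+1)$. By the triangle inequality and \eqref{eq:eta},
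\[
\sqrt{F(\hat\theta)}\le\eta\sqrt{V(\hat\theta)}+\eta\sqrt n\le\sqrt{\rho\,\zopt}+\frac{\sqrt n}{M}\sqrt{\zopt}\le\Big(1+\frac\varepsilon3\Big)\sqrt{\rho\,\zopt}.
\]
Finally, $(1+\varepsilon/3)^2\le1+\varepsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:balance}}\label{sec:balance}
\begin{proof}
Start with $w=0$ and $\Gamma=0$. While $\Gamma<8ktB$, perform the following round.
\begin{enumerate}
\item Let $W=\{i\in U:\ell_i(w)>1/(4t)\}$. If the subsystem $U\setminus W$ is feasible, return a solution of it.
\item Otherwise take a Farkas vector $\lambda$ supported on $U\setminus W$, with $\sum_i\lambda_ia_i=-\gamma e_d$. Put $\kappa=\max_i\lambda_i^2a_i^{\top}Q(w)^{-1}a_i$, which is positive because $\gamma\ne0$. Choose an integer power of two $\alpha$ with
\[
\frac1{16t}<\alpha^2\kappa\le\frac1{4t}.
\]
\item Replace $w$ by $w'=w+\alpha\lambda$, and $\Gamma$ by $\Gamma+\alpha\gamma$.
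\end{enumerate}
If the loop ends, return $w$.

\emph{Correctness.} By \eqref{eq:trace} we have $|W|\le4td$, so a point returned in step 1 is as required. At all times $w$ is supported on $U$ and $\sum_iw_ia_i=-\Gamma e_d$. We check that a round preserves the bounds $\ell_i\le1/t$. Since $w'\ge w\ge0$, we have $Q(w')^{-1}\preceq Q(w)^{-1}$. If $\lambda_i=0$, this gives $\ell_i(w')\le\ell_i(w)$. If $\lambda_i>0$, then $i\notin W$, and
\[
\sqrt{\ell_i(w')}\le(w_i+\alpha\lambda_i)\sqrt{a_i^{\top}Q(w)^{-1}a_i}\le\frac1{2\sqrt t}+\frac1{2\sqrt t}=\frac1{\sqrt t}.
\]
Hence a returned $w$ is a balanced certificate.

\emph{Number of rounds.} If $i$ attains the maximum defining $\kappa$, then $Q(w')\succeq Q(w)+\alpha^2\lambda_i^2a_ia_i^{\top}$. The matrix determinant lemma gives
\[
\det Q(w')\ge(1+\alpha^2\kappa)\det Q(w)\ge\Big(1+\frac1{16t}\Big)\det Q(w).
\]
Every Farkas vector has $\lambda_i\le B\le B\gamma$. So $w_i\le B\Gamma<8ktB^2$ at the start of each round. At that time all eigenvalues of $Q(w)$ lie in $[1,K]$, where $K:=1+64Nk^2t^2B^6$. The determinant starts at $1$ and is at most $K^d$ at the start of each round. Hence there are $O(td\log K)$ rounds.

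\emph{Encoding lengths.} Some $\lambda_ia_i$ is a nonzero integer vector, so $1/K\le\kappa\le B^4$. Thus $|\log_2\alpha|$ is polynomially bounded in every round. Each $w_i$ is a sum of polynomially many terms $\alpha\lambda_i$, and so is a dyadic rational of polynomial length. All steps can therefore be done exactly in polynomial time.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}\label{sec:cover}
Let $w$ be a balanced certificate on $U$. Write $b_i=w_ia_i$ and $Q=Q(w)$, and define
\[
P_{ij}:=b_i^{\top}Q^{-1}b_j,\qquad \Nb(i):=\Big\{j\in U:|P_{ij}|\ge\frac1{8kt}\Big\}\qquad(i,j\in U).
\]
The sets $\Nb(i)$ are the neighbourhoods of an undirected graph on $U$, possibly with loops. We first bound the size of this graph. We then show that the violated inequalities lie next to a dense piece of it, and finally we cover all such pieces.

\begin{lemma}\label{lem:degree}
We have $|P_{ij}|\le1/t$ and $|\Nb(i)|\le2^6k^2t$ for all $i,j\in U$. At most $2^6k^2td$ indices $i$ have $\Nb(i)\ne\emptyset$.
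\end{lemma}
\begin{proof}
Since $P_{ii}=\ell_i(w)\le1/t$, the Cauchy--Schwarz inequality gives $P_{ij}^2\le P_{ii}P_{jj}\le P_{ii}/t\le1/t^2$. Next,
\[
\sum_jP_{ij}^2=b_i^{\top}Q^{-1}(Q-I_d)Q^{-1}b_i\le P_{ii}\le1/t,
\]
so $|\Nb(i)|\le(8kt)^2/t$. Finally, if $j\in\Nb(i)$, then $P_{ii}\ge tP_{ij}^2\ge1/(2^6k^2t)$. The last claim now follows from \eqref{eq:trace}.
\end{proof}

\begin{lemma}\label{lem:cluster}
Suppose that $\|(\theta^*,1)\|_2\le B$, and that the set $S$ of inequalities of $U$ violated by $\theta^*$ has $|S|\le kt$. Then there is $H\subseteq U$ with $|H|\ge t/(16k)$ such that $|\Nb(i)\cap S|\ge t/8$ for every $i\in H$.
\end{lemma}
\begin{proof}
Let $\xi=(\theta^*,1)$, $h_i=b_i^{\top}\xi$ and $Z=\sum_{i\in U}|h_i|$. We have $\sum_ih_i=-\Gamma$, so $Z\ge\Gamma\ge8ktB$. Put $\mu_i=|h_i|/Z$, which defines a probability vector. The sum of the $h_i$ is negative, and $h_i<0$ is possible only for $i\in S$. Therefore
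\begin{equation}\label{eq:half}
\sum_{j\in S}\mu_j\ge\frac12 .
\end{equation}
Multiplying the identity $Q\xi=\xi+\sum_ih_ib_i$ by $b_j^{\top}Q^{-1}$ gives
\[
h_j=b_j^{\top}Q^{-1}\xi+\sum_iP_{ij}h_i .
\]
Here $|b_j^{\top}Q^{-1}\xi|\le\sqrt{P_{jj}}\sqrt{\xi^{\top}Q^{-1}\xi}\le B$, because $P_{jj}\le1$ and $Q\succeq I_d$. Dividing by $Z$, we get
\begin{equation}\label{eq:mu}
\mu_j\le\frac1{8kt}+\sum_i\mu_i|P_{ij}|\qquad(j\in U).
\end{equation}
In particular, $\mu_j\le2/t$ for all $j$, by Lemma~\ref{lem:degree}.

Let $g_i=\sum_{j\in S}|P_{ij}|$, so that $g_i\le|S|/t\le k$. Let $H=\{i\in U:g_i\ge1/4\}$. Summing \eqref{eq:mu} over $j\in S$ and using \eqref{eq:half},
\[
\frac12\le\frac18+\sum_i\mu_ig_i\le\frac18+\frac14+k\cdot\frac2t\,|H| .
\]
This gives $|H|\ge t/(16k)$. For $i\in H$,
\[
\frac14\le g_i\le\frac{|S|}{8kt}+\frac{|\Nb(i)\cap S|}{t}\le\frac18+\frac{|\Nb(i)\cap S|}{t},
\]
so $|\Nb(i)\cap S|\ge t/8$.
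\end{proof}

The sets $\Nb(i)$ already have the covering property we need, but there may be $N$ of them, and branching on them would cost $N^{O(k)}$. The next lemma replaces them by sets of small \emph{total} size.

\begin{lemma}\label{lem:list}
One can compute from the graph, in polynomial time, a list of subsets of $U$, each of size at most $2^{66}k^{18}t$ and of total size at most $2^{101}k^{27}td$, with the following property. For every $S$ as in Lemma~\ref{lem:cluster}, some set in the list contains at least $t/16$ elements of $S$.
\end{lemma}
\begin{proof}
Call an ordered pair $(i,i')$, where $i=i'$ is allowed, \emph{close} if $|\Nb(i)\cap\Nb(i')|\ge t/(2^7k)$. By Lemma~\ref{lem:degree},
\[
\sum_{i'}|\Nb(i)\cap\Nb(i')|=\sum_{j\in\Nb(i)}|\Nb(j)|\le2^{12}k^4t^2 .
\]
So for each $i$ there are at most $2^{19}k^5t$ close pairs $(i,i')$.

\emph{Construction.} Let $\tau_1=t/(2^{16}k^4)$ and $\tau_2=t/(2^{54}k^{14})$. These need not be integers. Initially all close pairs are unmarked. Process the indices $j\in U$ one at a time, as follows.
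\begin{enumerate}
\item Set $A=\Nb(j)$.
\item While some $i\in A$ has fewer than $\tau_1$ unmarked close pairs $(i,i')$ with $i'\in A$, delete such an $i$ from $A$.
\item If $A\ne\emptyset$, \emph{store} $A$ and mark all close pairs in $A\times A$.
\end{enumerate}
Note that $(i,i')$ is marked exactly when $(i',i)$ is. The list consists of the sets
\[
D(A):=\{j\in U:|\Nb(j)\cap A|\ge\tau_2\},\qquad A\text{ stored}.
\]

\emph{Sizes.} Whenever a set containing $i$ is stored, at least $\tau_1$ close pairs $(i,i')$ become marked for the first time. Hence
\begin{equation}\label{eq:load}
\text{each index lies in at most }2^{19}k^5t/\tau_1=2^{35}k^9\text{ stored sets}.
\end{equation}
Stored sets lie inside neighbourhoods. Lemma~\ref{lem:degree} and \eqref{eq:load} thus give $|A|\le2^6k^2t$ and $\sum_A|A|\le2^{41}k^{11}td$. Counting the pairs $(i,j)$ with $i\in A$ and $j\in\Nb(i)$ gives
\[
|D(A)|\le|A|\cdot2^6k^2t/\tau_2=2^{60}k^{16}|A| .
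\]
Both size bounds follow.

\emph{A neighbourhood with many close pairs.} Let $S$ and $H$ be as in Lemma~\ref{lem:cluster}. We have $\sum_{j\in S}|\Nb(j)\cap H|\ge|H|t/8$. So for some $j_0\in S$, the set $T:=\Nb(j_0)\cap H$ satisfies
\begin{equation}\label{eq:T}
|T|\ge\frac{|H|}{8k}\ge\frac{t}{2^7k^2}.
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\sum_{i,i'\in T}|\Nb(i)\cap\Nb(i')\cap S|=\sum_{j\in S}|\Nb(j)\cap T|^2\ge\frac{(|T|t/8)^2}{kt}=\frac{|T|^2t}{2^6k}.
\]
Pairs that are not close contribute at most $|T|^2t/(2^7k)$ to the left side, and each close pair contributes at most $kt$. Hence $T\times T$ contains at least $|T|^2/(2^7k^2)$ close pairs.

\emph{A stored set meeting $T$ in many points.} Consider the moment just after $j_0$ is processed. Since $T\subseteq\Nb(j_0)$, every close pair in $T\times T$ that is still unmarked has an endpoint that was deleted while $j_0$ was processed. Charge the pair to the endpoint deleted first. By the deletion rule, each element of $T$ is charged for at most $2\tau_1$ ordered pairs. By \eqref{eq:T}, we have $2\tau_1|T|\le|T|^2/(2^8k^2)$. So at least $|T|^2/(2^8k^2)$ pairs in $T\times T$ are marked. Each marked pair lies in $A\times A$ for some stored $A$. Together with \eqref{eq:load}, this gives
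\[
\frac{|T|^2}{2^8k^2}\le\sum_A|A\cap T|^2\le2^{35}k^9\,|T|\cdot\max_A|A\cap T| .
\]
Thus for some stored $A$, the set $T':=A\cap T$ satisfies
\[
|T'|\ge\frac{|T|}{2^{43}k^{11}}\ge\frac{t}{2^{50}k^{13}}=16k\tau_2 .
\]

\emph{The set $D(A)$ has the required property.} Since $T'\subseteq H$, we have $\sum_{j\in S}|\Nb(j)\cap T'|\ge|T'|t/8$. The indices $j\in S\setminus D(A)$ contribute at most $kt\tau_2\le|T'|t/16$ to this sum. Each other index contributes at most $|T'|$. Therefore $|S\cap D(A)|\ge t/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Split the list of Lemma~\ref{lem:list} into consecutive groups, closing a group as soon as the sizes of its members sum to at least $td/k$. Let $\mathcal{D}$ consist of the unions of the groups. Each union has size at most $td/k+2^{66}k^{18}t$, and there are at most $2^{101}k^{28}+1\le2^{102}k^{28}$ groups. Every set in the list lies inside a member of $\mathcal{D}$, so the covering property is inherited.
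\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:poly}}\label{sec:proofmain}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first analyse Algorithm~\ref{alg:main}. For every $t$, the search tree has depth at most $16k$, and each node has at most $2^{102}k^{28}$ children. The work at a node is polynomial in $k$ and $L$. The running time is therefore $k^{O(k)}\poly(L)$.

Let $\vopt$ be the optimum of the input system. If $\vopt=0$, the algorithm is exact. Otherwise consider the iteration with $t=\vopt$. The inequalities satisfied by an optimal point form a feasible subsystem, so there is an optimal point $\theta^*$ with $\|(\theta^*,1)\|_2\le B$. It violates exactly $kt$ inequalities of the replicated system.

Follow a path from the root. At a node $U$ of depth less than $16k$ where a balanced certificate is found, move to a child $U\setminus D$ such that $D$ contains at least $t/16$ inequalities of $U$ violated by $\theta^*$. Proposition~\ref{prop:cover} guarantees such a child. If the path reaches depth $16k$, then $\theta^*$ satisfies all of $U$. No balanced certificate on $U$ can exist then, since it would give $0\le\sum_iw_ia_i^{\top}(\theta^*,1)=-\Gamma<0$. So the path ends at a node where a point is recorded.

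This point violates at most $4td$ inequalities of the current set $U$, and at worst all the discarded ones. Its number of violations in the replicated system is at most
\[
4td+16k\Big(\frac{td}{k}+2^{66}k^{18}t\Big)=20td+2^{70}k^{19}t .
\]
Dividing by $k$ and using $d\le2r$, it violates at most $(40r/k+2^{70}k^{18})\vopt$ inequalities of the input system.

Running Algorithm~\ref{alg:main} with parameter $80k$ gives the ratio $\rho=r/(2k)+2^{70}(80k)^{18}$ for \ref{eq:viol}. Proposition~\ref{prop:reduce} with $\varepsilon=1$ gives the ratio $2\rho$ for \ref{eq:relu}. Both claims hold with $C=2^{71}\cdot80^{18}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Take $k=\lceil\log r/\log\log r\rceil$. Then $k^{O(k)}=r^{O(1)}\le\poly(L)$ and $k^{18}=O(r/k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rand}}\label{sec:rand}
\begin{proof}
Consider \ref{eq:viol}. The case $\vopt=0$ is a linear program. Otherwise we try every $s\in[N]$ and keep the best point found, so we may assume that $s=\vopt$. In one trial, put each index into a set $R$ independently with probability $q=2k/(s+2k)$. If the subsystem $R$ is feasible, compute its unique solution $\theta(R)$ of least Euclidean norm.

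Let $S$ be the set of $s$ inequalities violated by an optimal point, and let $G=[N]\setminus S$. The event $R\subseteq G$ has probability $(1+2k/s)^{-s}\ge e^{-2k}$. Condition on this event. Then $R$ is an independent sample of $G$ with rate $q$, and every subset of $G$ is feasible.

Call $i\in R$ \emph{essential} if $\theta(R\setminus\{i\})\ne\theta(R)$. By the optimality conditions and Carath\'eodory's theorem for cones, $\theta(R)$ is a nonnegative combination of the normals of at most $r$ tight inequalities. Deleting any other inequality preserves the optimality conditions. So at most $r$ indices are essential.

For $i\in G\setminus R$, the point $\theta(R)$ violates $i$ if and only if $i$ is essential in $R\cup\{i\}$. The probability of drawing $R$ is $(1-q)/q$ times that of drawing $R\cup\{i\}$. Summing over all pairs $(R,i)$,
\[
\mathbb{E}\,\big|\{i\in G:\theta(R)\text{ violates }i\}\big|=\frac{1-q}{q}\;\mathbb{E}\,\big|\{i\in R:i\text{ is essential}\}\big|\le\frac{rs}{2k}.
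\]
By Markov's inequality, $V(\theta(R))\le s+rs/k$ with conditional probability at least $1/2$. The best of $\lceil4e^{2k}\rceil$ independent trials therefore has ratio at most $1+r/k$ with probability at least $1-e^{-2}>2/3$. The slack in this bound allows the biased coins to be simulated with polynomially many fair bits per trial.

For \ref{eq:relu}, use this algorithm with parameter $3k$, and apply Proposition~\ref{prop:reduce} with $\varepsilon=1/(3k)$. Since $r\ge1$, the ratio is $\big(1+\frac1{3k}\big)\big(1+\frac r{3k}\big)\le1+\frac rk$.
\end{proof}

\end{document}
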